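# A Direct Proof of the Saddle Point Characterization of Pareto Points under Quadratic Growth and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrgott and Wiecek characterized Pareto points of nonconvex multiple objective programs by saddle points of an augmented Lagrangian, assuming that the Charnes–Cooper scalarization satisfies the quadratic growth condition and is stable of degree 2. Their proof invokes Rockafellar's nonconvex duality theory. We give a short proof under the same assumptions that uses only the minimum of a parabola on a half-line and Taylor's formula. The saddle point condition is reduced to a single inequality, which is then established by one argument by contradiction. Their companion theorem on reduced problems follows under its original assumptions, with no stability analysis of the reduced problem.

**AMS Subject Classification:** 90C29, 90C26

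**Key words:** Augmented Lagrangian, Multiple objective programs, Pareto points, Saddle points

## 1. Introduction

Saddle points of scalar Lagrangians can be used to certify Pareto optimality. For convex programs, a necessary and sufficient condition of this kind was given by van Rooyen et al. [10]. TenHuisen and Wiecek [9] brought generalized Lagrangians to the nonconvex case. Ehrgott and Wiecek [3, Theorem 5] then proved that, under a growth condition and a stability condition, a feasible point is Pareto exactly when it is part of a saddle point of a quadratic augmented Lagrangian. Their proof consists of two citations. The scalarization result of Charnes and Cooper [1] turns the question into one about a single objective program, and Rockafellar's saddle point theorem [6, Corollary 5.2] answers it. The work lies behind the second citation, which rests on a dual problem, a representation of its objective through the perturbation function, and a dual attainment theorem.

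The single objective theory was subsequently reworked by Rockafellar and Wets [7, Theorems 11.59 and 11.61], Huang and Yang [4], and Shapiro and Sun [8]. The shortest treatment known to us, and with [6] the closest to this paper, is that of Dolgopolik [2, Propositions 2 and 3]. There, a lower bound on the Lagrangian is converted into a bound on the perturbation function. Estimates inside and outside a neighbourhood of the origin are joined into a global supporting function, and this function is converted back into a saddle point.

The purpose of this paper is to prove the theorem of Ehrgott and Wiecek, under their assumptions, without these intermediate results. Three ingredients are borrowed. The slack variable form (3) of the Lagrangian and the choice of multiplier $y^*=-\nabla\pi(0)$ come from Rockafellar [6]. Reaching a contradiction by sending a penalty parameter to infinity is a classical device, see McShane [5] and the localization principle in [2]. We apply it to the slack vectors rather than to the decision variables, so that no compactness or continuity is needed.

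We consider the multiple objective program

$$\min\{\Phi^q(x),\ q\in\mathcal Q\}\quad\text{subject to } x\in F, \tag{MOP}$$

where $\mathcal Q=\{1,\dots,Q\}$ and $\Phi=(\Phi^1,\dots,\Phi^Q):F\to\mathbb R^Q$ is any map. In [3] the set $F\subseteq\mathbb R^n$ is described by inequalities, but its description plays no role here. Vectors are compared componentwise, and $|\cdot|$ is the Euclidean norm. A point $x^*\in F$ is a *Pareto point* if $x\in F$ and $\Phi(x)\leqslant\Phi(x^*)$ imply $\Phi(x)=\Phi(x^*)$. The Charnes–Cooper scalarization at $x^*\in F$ is

$$\min\ s(x):=\sum_{q\in\mathcal Q}\Phi^q(x)\quad\text{subject to } \Phi(x)-\Phi(x^*)\leqslant 0,\quad x\in F. \tag{CC}$$

In Section 2 we reduce the saddle point condition to one inequality. Section 3 contains the characterization of Pareto points, and Section 4 the theorem on reduced problems. Section 5 compares the proof with the earlier ones.

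## 2. Rewriting the Saddle Point Condition

Fix $x^*\in F$. For $x\in F$, $y\in\mathbb R^Q$ and $r>0$, the augmented Lagrangian of (CC) is

$$L_a(x,y,r)=s(x)+\sum_{q\in\mathcal Q}\big(y_qt_q+rt_q^2\big),\qquad t_q=\max\Big\{\Phi^q(x)-\Phi^q(x^*),\,-\frac{y_q}{2r}\Big\}. \tag{1}$$

As usual, $L_a(x,0,0)$ means $s(x)$. A triple $(x^*,y^*,r^*)$ with $r^*>0$ is a *saddle point* if

$$L_a(x^*,y,r)\leqslant L_a(x^*,y^*,r^*)\leqslant L_a(x,y^*,r^*)\qquad\forall x\in F,\ y\in\mathbb R^Q,\ r>0. \tag{2}$$

The perturbation function of (CC) is

$$p(u)=\inf\{s(x):x\in F,\ \Phi(x)-\Phi(x^*)\leqslant u\},\qquad u\in\mathbb R^Q,$$

where $\inf\emptyset=+\infty$ and the infimum need not be attained.

Replacing $\Phi$ by $\Phi-\Phi(x^*)$ preserves Pareto points and shifts $s$, $L_a$ and $p$ by the same constant. None of the assumptions or theorems below is affected, so **from now on we take $\Phi(x^*)=0$.**

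The parabola $t\mapsto y_qt+rt^2$ has its vertex at $-y_q/(2r)$. Its minimum over $t\geqslant\Phi^q(x)$ is therefore attained at $t_q$, and (1) reads

$$L_a(x,y,r)=\min_{u\geqslant\Phi(x)}\big\{s(x)+y\cdot u+r|u|^2\big\}. \tag{3}$$

This also holds for $(y,r)=(0,0)$. Choosing $u=0$ gives

$$L_a(x,y,r)\leqslant s(x)\qquad\text{whenever }\Phi(x)\leqslant0. \tag{4}$$

LEMMA 1. *Let $y^*\in\mathbb R^Q$ and $r^*>0$. Then* (2) *holds if and only if*

$$L_a(x,y^*,r^*)\geqslant0\qquad\forall x\in F. \tag{5}$$

*Proof.* ($\Rightarrow$) Put $(y,r)=(0,1)$ in (2) and note that $L_a(x^*,0,1)=0$.

($\Leftarrow$) By (4), the left and middle terms of (2) are at most $0$. By (5), the middle and right terms are at least $0$. □

## 3. Nonconvex Problems

The following conditions originate in [6] and are the hypotheses used in [3].

ASSUMPTION 1. (CC) satisfies the *quadratic growth condition* (QGC): there are $r_0\geqslant0$ and $b\in\mathbb R$ with $L_a(x,0,r_0)\geqslant b$ for all $x\in F$.

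ASSUMPTION 2. (CC) is *stable of degree 2* (SoD2): there are an open neighbourhood $N$ of $0\in\mathbb R^Q$ and a $C^2$ function $\pi:N\to\mathbb R$ with $p\geqslant\pi$ on $N$ and $p(0)=\pi(0)$.

THEOREM 1 ([3, Theorem 5]). *Let $x^*\in F$, and let* (CC) *satisfy* QGC *and be* SoD2. *Then $x^*$ is a Pareto point of* (MOP) *if and only if* (2) *holds for some $y^*\in\mathbb R^Q$ and $r^*>0$.*

*Proof.* By Lemma 1 we may replace (2) with (5).

($\Rightarrow$) As $x^*$ is Pareto, $\Phi(x)\leqslant0$ forces $\Phi(x)=0$. Hence $\pi(0)=p(0)=0$. Put $y^*=-\nabla\pi(0)$ and suppose that (5) fails for every $r^*=k=1,2,\dots$. By (3) there are $x_k\in F$ and $u_k\geqslant\Phi(x_k)$ with

$$s(x_k)+y^*\cdot u_k<-k|u_k|^2. \tag{6}$$

From QGC, (3), (6) and $-y^*\cdot u_k\leqslant|y^*|^2+|u_k|^2$ we get

$$b\leqslant s(x_k)+r_0|u_k|^2<|y^*|^2-(k-r_0-1)|u_k|^2,$$

so $u_k\to0$. For large $k$ we thus have $u_k\in N$ and $\pi(u_k)\leqslant p(u_k)\leqslant s(x_k)$, and (6) gives

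$$\pi(u_k)-\pi(0)-\nabla\pi(0)\cdot u_k<-k|u_k|^2 .$$

By Taylor's formula, there is a constant $M$ such that the left side is at least $-M|u_k|^2$ for all large $k$. This is a contradiction once $k\geqslant M$.

($\Leftarrow$) Let $x\in F$ and $\Phi(x)\leqslant0$. By (4) and (5), $s(x)\geqslant0$. The components of $\Phi(x)$ are nonpositive and have a nonnegative sum, so $\Phi(x)=0$. Thus $x^*$ is Pareto. □

Note that the second implication uses neither assumption.

In [3], stability is also expressed through the single objective problems

$$\min\ \Phi^q(x)\quad\text{subject to }\Phi(x)\leqslant\Phi(x^*),\quad x\in F. \tag{$P_q$}$$

Their perturbation functions $p_q$, and SoD2, are defined as above with $\Phi^q$ in place of $s$. We include this form of the theorem for completeness. The summation argument is that of [3, Lemmas 1 and 2].

COROLLARY 1. *The equivalence in Theorem 1 also holds if* (CC) *satisfies* QGC *and every $(P_q)$, $q\in\mathcal Q$, is* SoD2.

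*Proof.* Only ($\Rightarrow$) needs attention. Let $\pi_q$ be the function given by SoD2 for $(P_q)$, and set $\pi=\sum_q\pi_q$. Near the origin, $p\geqslant\sum_q p_q\geqslant\pi$. Since $x^*$ is Pareto, $p(0)=0$ and $\pi_q(0)=p_q(0)=0$ for every $q$. Hence (CC) is SoD2 and Theorem 1 applies. □

The proof of Theorem 1 uses QGC to force $u_k\to0$ and SoD2 to rule this out. The next example shows that neither step can be omitted.

EXAMPLE 1. In both problems below, $x^*=0$ is a Pareto point.

First let $F=[-1,1]$ and $\Phi(x)=(x,x^2)$. QGC holds because $s$ is bounded. For $x<0$, taking $u=(0,x^2)$ in (3) gives

$$L_a(x,y,r)\leqslant x+(1+y_2)x^2+rx^4 .$$

For every $(y,r)$ this is negative when $x<0$ is close to $0$. So (5) fails, and QGC alone is not enough.

Next let $F=[0,\infty)$ and $\Phi(x)=(x,-x^3)$. If $|u|<1$ and $\Phi(x)\leqslant u$, then $0\leqslant x<1$ and $s(x)\geqslant0$. Hence SoD2 holds with $\pi=0$. Taking $u=(x,0)$ in (3) gives

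$$L_a(x,y,r)\leqslant(1+y_1)x+rx^2-x^3,$$

which is negative for large $x$. So SoD2 alone is not enough either.

## 4. Reduced Problems

Let $x^0\in F$ be a point that is not Pareto. Following [3], put

$$S=\{x\in F:\Phi(x)\leqslant\Phi(x^0)\},\qquad \mathcal Q^<=\{q\in\mathcal Q:\Phi^q(x)<\Phi^q(x^0)\text{ for some }x\in S\}.$$

Every objective $\Phi^q$ with $q\notin\mathcal Q^<$ is constant on $S$. For $x^*\in S$, the reduced scalarization [3, (31)] can therefore be written as

$$\min\ s^<(x):=\sum_{q\in\mathcal Q^<}\Phi^q(x)\quad\text{subject to }\Phi(x)-\Phi(x^*)\leqslant0,\quad x\in F. \tag{7}$$

Its augmented Lagrangian $L_a^<$ is (1) with $s^<$ in place of $s$. The proof of the next theorem in [3] first transfers QGC and SoD2 from (CC) to (7), the latter by comparing the two perturbation functions [3, Lemma 3]. This transfer is not needed.

THEOREM 2 ([3, Theorem 6]). *Let $x^*\in S$ and let $(x^*,\hat y,\hat r)$ be a saddle point of $L_a^<$. Then $x^*$ is a Pareto point of* (MOP). *If, in addition,* (CC) *at $x^*$ satisfies* QGC *and is* SoD2, *then $(x^*,y^*,r^*)$ is a saddle point of $L_a$ for some $y^*\in\mathbb R^Q$ and $r^*>0$.*

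*Proof.* Again take $\Phi(x^*)=0$. Let $x\in F$ satisfy $\Phi(x)\leqslant0$. Then $x\in S$, so $\Phi^q(x)=\Phi^q(x^*)=0$ for $q\notin\mathcal Q^<$. The saddle point inequalities and (4), which holds equally for $L_a^<$ and $s^<$, give

$$0=L_a^<(x^*,0,1)\leqslant L_a^<(x,\hat y,\hat r)\leqslant s^<(x)=s(x).$$

Hence $\Phi(x)=0$, and $x^*$ is Pareto. The second statement follows from Theorem 1. □

## 5. Conclusion

Under QGC and SoD2, the saddle point characterization of Pareto points follows from identity (3), Lemma 1 and one sequence of slack vectors. Compared with the route through [3] and [6], the proof needs no scalarization theorem, dual problem or dual attainment theorem. Compared with the shorter route through [2], it needs no global estimate of the perturbation function, no matching of penalty parameters between two regions, and no correspondence between supporting functions and saddle points. The perturbation function enters only through $p(0)=0$ and $p(u_k)\leqslant s(x_k)$, both read off from its definition. For reduced problems, the stability lemma of [3] is removed altogether.

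The theorems are not new, and the reason they hold is still Rockafellar's: growth controls large perturbations and stability controls small ones. Example 1 shows that any proof has to use both. What is gained is a shorter path from these two facts to the saddle point. The price is that, unlike the estimate in [2], the argument does not display a value of $r^*$.
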